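# Direct Products and the Expressive Power of Annotated Bidirectional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Onet introduced annotated bidirectional dependencies (abds) to give data exchange a closed-world semantics. Solution existence is tractable at annotation density 1 and can be NP-hard at density 2. We determine what the language expresses at arbitrary density, on source instances that have no empty relation. A class of such instances is the class of solvable sources of some set of abds if and only if it is in NP, contains the one-value instance, and is closed under direct products and under duplication of values. When arbitrary annotated egds are added, the last condition disappears. We also give the exact condition for safe egds. The certain answers to unions of conjunctive queries have a matching description: they are the coNP queries preserved by the projections of products and, unless unsafe egds are allowed, by merging duplicates. Density 2 and annotation cardinality 1 suffice throughout. We deduce that, unless P = NP, solution existence, solution checking and conjunctive query evaluation have no complexity dichotomy over individual mappings.

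## 1 Introduction

A data-exchange mapping says which target databases are acceptable translations of a source database. A source-to-target tuple-generating dependency (s-t tgd) asks that the result of a source query be contained in the result of a target query [7]. A bidirectional dependency asks that the two results be equal [2]. Onet [15] added annotations to the target atoms and required every target fact to be justified. He called the resulting rules *annotated bidirectional dependencies* (abds), and combined them with annotated equality-generating dependencies (aegds).

The positive results of [15] mostly concern *density* 1, where each annotated relation is used once. An example from that paper assigns the employees of projects to cost centers:

$$P(p,e)\leftrightarrow \exists c\; PC^1(p,c)\wedge CE^1(c,e).$$

Every source has a solution here, since each source fact can receive its own cost center. Now use one relation twice:

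$$E(x,y)\leftrightarrow \exists z\; T^1(x,z)\wedge T^1(z,y).$$

This time a source has a solution only if it is the square of a binary relation. A mapping therefore defines a property of its sources, and a target query defines, through its certain answers, a query on them. Onet observes that his language is more expressive than tgds and leaves its full understanding open. We ask which properties and which queries it defines.

Some limits are easy to see. Solvability is in NP. Conjunctive queries commute with direct products, so the product of two solvable sources is solvable. Without aegds, a source also stays solvable when a value is replaced by several indistinguishable copies. We prove that these are the only limits, apart from the effect of empty relations.

**Contributions.** Call a source *populated* if none of its relations is empty. The first three results concern populated sources and assume no order or other built-in relation.

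1. We characterize the classes of solvable sources for abds alone, for abds with safe aegds (the language of [15]), and for abds with arbitrary aegds (Theorem 1).
2. For the same three languages we characterize the certain answers to unions of conjunctive queries (Theorem 3). Density 2 suffices in both characterizations.
3. With the target abds suggested in [15], and either no aegds or arbitrary ones, the characterization of solvable sources holds with "recursively enumerable" in place of NP (Theorem 2).
4. Every nontrivial NP problem is polynomial-time equivalent to solution existence for a fixed set of abds of density 2. The same holds for solution checking, and with coNP for conjunctive query evaluation (Theorem 4).

**Organization.** Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 treats solvable sources, Section 5 certain answers, and Section 6 the consequences for complexity. Appendix A gives the main construction, and Appendix B derives the theorems from it.

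## 2 Preliminaries

**Databases.** Schemas are finite, and their relation symbols have positive arity. An instance $I$ is a finite set of facts over an infinite set $\mathsf{Cons}$, and $dom(I)$ is the set of its values. All classes of instances are closed under isomorphism. We write $\mathbf 1$ for the populated instance with a single value.

For tuples $\bar a,\bar b$ of equal length, $\langle\bar a,\bar b\rangle$ is the tuple of pairs $(a_i,b_i)$. We regard pairs as constants. The *direct product* $I\times I'$ consists of the facts $R(\langle\bar a,\bar b\rangle)$ with $R(\bar a)\in I$ and $R(\bar b)\in I'$.

A *collapse* $h:I'\to I$ is a map from $dom(I')$ onto $dom(I)$ such that, for all $R$ and all $\bar a$ over $dom(I')$,

$$R(\bar a)\in I'\iff R(h(\bar a))\in I.$$

In this case $I'$ is a *blow-up* of $I$.

**Schema mappings.** Dependencies and queries contain no constants, and equality occurs only as the conclusion of an egd. Variables may be repeated within an atom. An abd has the form

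$$\forall\bar x\,\big(\exists\bar y\,\alpha(\bar x,\bar y)\leftrightarrow\exists\bar z\,\beta(\bar x,\bar z)\big),$$

where $\alpha$ is a conjunction of source atoms and $\beta$ is a conjunction of target atoms, each annotated with an integer. We omit the quantifiers, so $\bar x$ lists the variables that occur on both sides. An aegd is an egd over annotated target atoms. A *mapping* $\Sigma$ is a finite set of abds and aegds.

The *density* of $\Sigma$ is the largest number of occurrences of one annotated symbol $R^i$ in its abds. The *cardinality* is the largest number of annotations that its abds give to one symbol. A position of $R^i$ is *affected* if an existential variable of some abd occurs in it. An aegd is *safe* if no variable repeated in its body occurs in an affected position. Safety of egds with respect to s-t tgds is defined in the same way.

Treat the annotated symbols as distinct relations. An instance $M$ over them is a *model for $I$* if it satisfies the aegds and $\alpha(I)=\beta(M)$ for every abd. Here both sides are read as queries with free variables $\bar x$. The model is *justified* if each of its facts lies in some $M'\subseteq M$ that is a subset-minimal model for some $I'\subseteq I$. A *solution* is a justified model with its annotations erased.

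This is the ABD-semantics of [15]. There, the requirement of being a model is implicit in the definition and is used in the examples and proofs.

We write $\mathrm{Solv}(\Sigma)$ for the class of populated sources that have a solution. An *OWA-solution* under s-t tgds and egds is any target instance that satisfies them together with the source.

**Queries.** CQ and UCQ stand for conjunctive query and union of conjunctive queries. The set $\mathrm{cert}_\Sigma(Q,I)$ consists of the tuples over $dom(I)$ that belong to $Q(J)$ for every solution $J$. For a model $M$, we evaluate $Q(M)$ after erasing the annotations.

## 3 On the expressive power of mappings

### 3.1 Exact views and bidirectional constraints

Abiteboul and Duschka [1] showed that certain answers under exact conjunctive views can be coNP-hard. Solution existence can be NP-complete in peer data exchange, where tgds go in both directions [9]. The same holds for bidirectional constraints [2] and for abds of density 2 [15]. Benedikt et al. [3] study inference from exactly known relations under richer background theories. These results give the worst-case complexity of a language, but they do not identify the properties it defines.

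### 3.2 Semantic characterizations

Ten Cate and Kolaitis [4] characterize classes of s-t tgds by structural properties of their solutions. Preservation of dependencies under direct products is classical [6]. Zhang, Zhang and Jiang [17] show that a finite set of disjunctive embedded dependencies is preserved under products exactly when its disjunctions can be eliminated. Their result starts from a set of dependencies, whereas ours starts from an arbitrary NP algorithm.

Closer in form are the capturing theorems for existential rules [16] and for ontology-mediated queries with closed predicates [12]. Those languages have recursion or disjunction. An abd has neither, and it cannot derive one target fact from another.

### 3.3 Spectra of identities

Our algebraic step is due to McKenzie [13]. He used the discriminator operation to turn first-order sentences into identities, and so related equational spectra to multiplicative closures of first-order spectra. Lemma 2 adapts his argument to relational structures and combines it with Fagin's theorem [5]. We prove it directly, using decomposition operations [14]. The remaining steps express the resulting theory by equalities between source and target CQs. They use no domain relation, no equality atoms, and at most two occurrences of each target relation.

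## 4 Solvable Sources

**Definition 1.** For a class $K$ of populated instances of a source schema, consider the following conditions.

- **(NP)** Membership in $K$ is in NP.
- **(Prod)** $\mathbf 1\in K$, and $I\times I'\in K$ whenever $I,I'\in K$.
- **(Blow)** Every blow-up of a member of $K$ is in $K$.

**Theorem 1.** *Let $K$ be a class of populated instances of any source schema.*

1. *$K=\mathrm{Solv}(\Sigma)$ for a set $\Sigma$ of abds if and only if $K$ satisfies (NP), (Prod) and (Blow).*
2. *$K=\mathrm{Solv}(\Sigma)$ for a set $\Sigma$ of abds and safe aegds if and only if $K=K_1\cap K_2$, where $K_1$ satisfies (NP), (Prod) and (Blow), and $K_2$ is the class of populated sources with an OWA-solution under some finite set of s-t tgds and safe egds.*
3. *$K=\mathrm{Solv}(\Sigma)$ for a set $\Sigma$ of abds and arbitrary aegds if and only if $K$ satisfies (NP) and (Prod).*

*In each case $\Sigma$ can be chosen with density at most 2 and cardinality 1.*

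By [15, Theorem 2], the density cannot be lowered to 1 unless P = NP. Part 1 also holds with s-t tgds and target-to-source tgds in place of abds. It therefore covers peer data exchange without target constraints and with an initially empty target.

**Example 1.** Let the sources be directed graphs.

- The graphs that are 3-colorable or have a loop satisfy all three conditions, so abds define them.
- The graphs of partial functions violate (Blow). They are defined by copying the edges and adding a safe aegd.
- The graphs whose number of edges is a perfect square satisfy (NP) and (Prod), but safe aegds do not suffice for them. The out-star with two edges would lie in $K_1$, as a blow-up of one edge. It would also lie in $K_2$, as a subinstance of the out-star with four edges.
- The weakly connected graphs are not definable at all, because the product of two directed 2-cycles is disconnected.

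In particular, the three languages form a strict hierarchy.

The empty source always has a solution. Hence, for a schema with one relation, Theorem 1 describes the solvable sources without exception. With two relations, part 3 fails if empty relations are admitted.

**Proposition 1.** *Over two unary relations there is a polynomial-time decidable class of instances, not all populated, that contains $\mathbf 1$ and the empty instance and is closed under products, but is not the class of all solvable sources of any set of abds and aegds.*

### 4.1 Target abds

A *target abd* equates two CQs over the annotated target symbols. Models are still finite, and they must now satisfy these dependencies too.

**Theorem 2.** *If target abds are also allowed, the equivalences in parts 1 and 3 of Theorem 1 hold with (NP) replaced by "$K$ is recursively enumerable".*

## 5 Query Answering

A $k$-ary *query on $K$*, where $k\ge0$, assigns a set $q(I)\subseteq dom(I)^k$ to each $I\in K$ and commutes with isomorphisms.

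**Definition 2.** For a query $q$ on $K$, consider the following conditions, in which $I$ and $I'$ range over $K$.

- **(coNP)** The set $\{(I,\bar a): I\in K,\ \bar a\in dom(I)^k\setminus q(I)\}$ is in NP.
- **(Proj)** If $\langle\bar a,\bar b\rangle\in q(I\times I')$, then $\bar a\in q(I)$ and $\bar b\in q(I')$.
- **(Coll)** If $h:I'\to I$ is a collapse and $\bar a\in q(I')$, then $h(\bar a)\in q(I)$.

**Theorem 3.** *Fix one of the three languages of Theorem 1, a class $K$ of populated sources definable in it, and a query $q$ on $K$. The following are equivalent.*

1. *There are a mapping $\Sigma$ in that language and a UCQ $Q$ such that $\mathrm{Solv}(\Sigma)=K$ and $\mathrm{cert}_\Sigma(Q,I)=q(I)$ for all $I\in K$.*
2. *The query $q$ satisfies (coNP), (Proj) and, unless the language allows arbitrary aegds, (Coll).*

*The mapping can be chosen with density at most 2 and cardinality 1. If $q$ is Boolean, $Q$ can be chosen to be a CQ.*

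**Example 2.** Let $K$ consist of all populated sources. Projections and collapses are homomorphisms, so abds and a UCQ express every coNP query that is preserved under homomorphisms.

They also express non-monotone queries. Projections and collapses map a graph onto a graph, so weak connectivity satisfies all three conditions. It is therefore the certain answer to a fixed Boolean CQ, although it is not a class of solvable sources. Its negation violates (Proj).

**Corollary 1.** *For every mapping in one of the three languages and every UCQ, there are a mapping in the same language, of density at most 2 and cardinality 1, and a UCQ that give the same solvability and the same certain answers on all populated sources.*

**Table 1.** Expressive power on populated sources.

| Language | Solvable sources | Certain answers to UCQs |
|---|---|---|
| abds | (NP), (Prod), (Blow) | (coNP), (Proj), (Coll) |
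| abds and safe aegds | as above, intersected with OWA-solvability under s-t tgds and safe egds | (coNP), (Proj), (Coll) |
| abds and arbitrary aegds | (NP), (Prod) | (coNP), (Proj) |

## 6 Complexity of Individual Mappings

Onet [15] studies three problems for a fixed mapping.

| Problem | Input | Question |
|---|---|---|
| Sol-Existence$(\Sigma)$ | $I$ | Does $I$ have a solution? |
| Sol-Check$(\Sigma)$ | $I,J$ | Is $J$ a solution for $I$? |
| Eval$(\Sigma,Q)$ | $I,\bar a$ | Is $\bar a\in\mathrm{cert}_\Sigma(Q,I)$? |

His three dichotomy results are thresholds. Each problem is tractable when the relevant parameter is 1, and is hard for some mapping when it is 2. The next theorem shows that no dichotomy holds mapping by mapping, in the way Feder and Vardi [8] showed this for fragments of SNP. Here the inputs need not be populated, and equivalence refers to polynomial-time many-one reductions.

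**Theorem 4.** *Let $L\in\mathrm{NP}$ with $\emptyset\ne L\subsetneq\{0,1\}^*$. Over a source schema with one binary relation there are sets $\Sigma_1,\Sigma_2,\Sigma_3$ of abds of density at most 2, and a Boolean CQ $Q$, such that:*

1. *Sol-Existence$(\Sigma_1)$ is equivalent to $L$, and $\Sigma_1$ has cardinality 1;*
2. *Sol-Check$(\Sigma_2)$ is equivalent to $L$, and $\Sigma_2$ has cardinality 2;*
3. *Eval$(\Sigma_3,Q)$ is equivalent to the complement of $L$, the mapping $\Sigma_3$ has cardinality 1, and every source has a solution under it.*

If P ≠ NP, Ladner's theorem [11] supplies an $L$ that is neither in P nor NP-complete. Each of the three problems then has intermediate cases.

**Corollary 2.** *Given a set $\Sigma$ of abds of density at most 2 and cardinality 1, it is undecidable whether every source has a solution. If P ≠ NP, it is also undecidable whether Sol-Existence$(\Sigma)$ is in P.*

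## 7 Conclusions

On populated sources, the solvability classes and the UCQ certain answers of abds are determined by a complexity bound and by their behavior under products and blow-ups. All of this power is present at density 2. Safe aegds add only the consistency tests that they already impose under the open-world semantics.

We have not characterized solvability on sources with empty relations, where Proposition 1 shows that further conditions can be needed. Theorem 4 also leaves open whether solution checking has a dichotomy among the mappings of density 1.

## A The Construction

This appendix proves the following statement.

**Proposition 2.** *Let $K$ satisfy (NP) and (Prod), and let $q$ be a $k$-ary query on $K$ that satisfies (coNP) and (Proj). There are a set $\Sigma$ of abds of density at most 2 and cardinality 1, a set $\Delta$ of aegds, and a UCQ $Q$, which is a CQ if $k=0$, with the following properties.*

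1. *Every $I\in K$ has a model $M$ of $\Sigma\cup\Delta$ with $Q(M)=q(I)$. If some source fact over $dom(I)$ is missing from $I$, one can take $dom(M)\subseteq dom(I)$.*
2. *If $M$ is a model of $\Sigma$ for a populated $I$, there is a collapse $h:I\to I_0$ with $I_0\in K$ and $h^{-1}(q(I_0))\subseteq Q(M)$. If $M$ also satisfies $\Delta$, then $h$ is an isomorphism.*
3. *If $I$ is not populated, the empty instance is a model of $\Sigma\cup\Delta$ for $I$.*

The construction has five steps. Structures have nonempty finite universes and may have nullary relations.

### Step 1: rows

The active domain of an instance need not be definable by a CQ, so we use a different universe. Let $d$ be the sum of the source arities, and let $[d]=\{1,\dots,d\}$. A *row* of $I$ is a concatenation of one tuple from each source relation, in a fixed order. The set $W(I)\subseteq dom(I)^d$ of rows is defined by a conjunction $\mathrm{Row}(x)$ of source atoms. If $I$ is populated, every source tuple is part of a row.

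For rows $\bar w=(w_1,\dots,w_k)$ and $\pi\in[d]^k$, put $\bar w[\pi]=(w_1[\pi_1],\dots,w_k[\pi_k])$. If $I$ is populated, every $k$-tuple over $dom(I)$ has this form.

Let $\sigma$ consist of binary symbols $Eq_{ij}$ for $i,j\in[d]$ and $k$-ary symbols $P_\pi$ for $\pi\in[d]^k$. A *row structure* of a populated $I$ is a $\sigma$-structure on $W(I)$ in which

$$Eq_{ij}=\{(w,w'):w[i]=w'[j]\}.$$

It is *good* if $I\in K$ and each $P_\pi$ contains all $\bar w$ with $\bar w[\pi]\in q(I)$. Let $\mathcal G$ be the class of structures isomorphic to good row structures.

**Lemma 1.** *The class $\mathcal G$ is in NP, is closed under direct products, and contains the one-element structure in which all relations hold. Every row structure in $\mathcal G$ is good.*

*Proof.* Given a structure with $n$ elements, guess a populated instance $I$ with $n$ rows and an isomorphism to a row structure of $I$. Then guess a certificate for $I\in K$ and, for each $\bar w\notin P_\pi$, a certificate for $\bar w[\pi]\notin q(I)$. All of this has polynomial size.

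The map $(w,w')\mapsto\langle w,w'\rangle$ identifies the product of row structures of $I$ and $I'$ with a row structure of $I\times I'$. If both factors are good, so is the product, by (Prod) and (Proj). The one-element structure in which all relations hold is a good row structure of $\mathbf 1$.

Finally, let $\varphi$ be an isomorphism between row structures of $I$ and $I'$. It preserves and reflects every $Eq_{ij}$, so $w[i]\mapsto\varphi(w)[i]$ is a well-defined bijection from $dom(I)$ to $dom(I')$. This bijection maps rows onto rows, and hence is an isomorphism of instances. Goodness therefore transfers along $\varphi$. ∎

### Step 2: Horn clauses

A *Horn clause* is a universally quantified implication from a possibly empty conjunction of atoms to an atom. In this step atoms may use equality and function symbols. The algebraic part of the next proof follows [13, 14].

**Lemma 2.** *There is a finite set $\Phi$ of Horn clauses over $\sigma$ and additional function symbols such that a finite $\sigma$-structure is in $\mathcal G$ if and only if it expands to a model of $\Phi$.*

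*Proof.* Fagin's theorem [5] says that every isomorphism-closed NP class of finite structures is defined by an existential second-order sentence. Take such a sentence for $\mathcal G$ and Skolemize its first-order part. Add constant symbols $0,1$, and a function symbol $\chi_R$ for each free or quantified relation symbol $R$. Replace each atom $R(\bar t)$ by $\chi_R(\bar t)=1$. The result is a sentence $\forall\bar x\,\theta$, where $\theta$ is a Boolean combination of equations.

For an algebra $\mathbb B$, let $\mathbb B^\sigma$ be the $\sigma$-structure in which $R$ is defined by $\chi_R=1$. If a finite $\mathbb B$ satisfies $\forall\bar x\,\theta$, then $\mathbb B^\sigma\in\mathcal G$. Conversely, every member of $\mathcal G$ with at least two elements is $\mathbb B^\sigma$ for such an algebra with $0\ne1$.

*The identities.* Add a 4-ary symbol $s$. The *switch* on a set is the operation that sends $(x,y,u,v)$ to $u$ if $x=y$, and to $v$ otherwise. Define terms

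$$e_{t=t'}=s(t,t',1,0),\qquad e_{\neg\psi}=s(e_\psi,1,0,1),\qquad e_{\psi\wedge\psi'}=s(e_\psi,1,e_{\psi'},0).$$

When $s$ is the switch and $0\neq1$, the term $e_\psi$ equals $1$ if $\psi$ holds and $0$ otherwise. Put the following identities into $\Phi$:

- (I1) $s(x,x,u,v)=u$
- (I2) $s(x,y,x,y)=y$
- (I3) $s(0,1,u,v)=v$
- (I4) $s(x,y,u,u)=u$
- (I5) $s(x,y,s(x,y,u,v),s(x,y,u',v'))=s(x,y,u,v')$
- (I6) $s(x,y,f(\bar u),f(\bar v))=f(s(x,y,u_1,v_1),\dots,s(x,y,u_m,v_m))$, for every function symbol $f$ of arity $m\ge1$, including $s$
- (I7) $e_\theta(\bar x)=1$

They all hold in a model of $\forall\bar x\,\theta$ in which $0\ne1$ and $s$ is the switch.

*Their finite models.* Let $\mathbb B$ satisfy the identities. Fix elements $a,b$ and write $u*v=s(a,b,u,v)$. From (I4) and (I5) we get

$$u*u=u,\qquad (u*v)*w=u*w=u*(v*w).$$

Let $u\sim_1u'$ mean that $u*v=u'*v$ for all $v$, and let $u\sim_2u'$ mean that $v*u=v*u'$ for all $v$. By the displayed laws, in both definitions "for all $v$" is equivalent to "for some $v$".

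If $u_i\sim_1u_i'$ for all $i$, then (I6) gives $f(\bar u)*f(\bar u)=f(\bar u')*f(\bar u)$. So $\sim_1$ is a congruence, and by symmetry so is $\sim_2$. Consider the natural homomorphism

$$\mathbb B\to(\mathbb B/{\sim_1})\times(\mathbb B/{\sim_2}).$$

It is injective, because $u\sim_1u'$ and $u\sim_2u'$ give $u=u*u=u'*u=u'*u'=u'$. It is surjective, because $u*v\sim_1u$ and $u*v\sim_2v$.

Suppose that $\mathbb B$ has at least two elements and is directly indecomposable. Then one of the two congruences has a single class. If it is $\sim_2$, then $u*v=u$ for all $u,v$, and (I2) gives $a=b$. So for $a\neq b$ it is $\sim_1$, and $u*v=v$. Together with (I1), this shows that $s$ is the switch. Now (I3) gives $0\ne1$, and (I7) gives $\forall\bar x\,\theta$.

Every finite algebra is a product of $n\geq 0$ directly indecomposable algebras with at least two elements, and the factors inherit its identities. Hence $\mathbb B^\sigma$ is a product of members of $\mathcal G$ for every finite model $\mathbb B$ of the identities. By Lemma 1, which also covers the empty product, $\mathbb B^\sigma\in\mathcal G$.

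*The relations.* One-element structures need care, since $\chi_R=1$ always holds in them. For $\rho\subseteq\sigma$, let $\mathbf 1_\rho$ be the one-element structure in which exactly the relations in $\rho$ hold. By Lemma 1, the family $\{\rho:\mathbf 1_\rho\in\mathcal G\}$ contains $\sigma$ and is closed under intersection. Let $cl(\rho)$ be its least member that contains $\rho$. Add to $\Phi$ the clauses

$$R(\bar x)\to\chi_R(\bar x)=1\qquad(R\in\sigma),$$

$$\bigwedge_{S\in\rho}S(\bar y_S)\ \wedge\ \chi_R(\bar x)=1\ \to\ R(\bar x)\qquad(\rho\subseteq\sigma,\ R\in cl(\rho)),$$

where all displayed variables are distinct.

A member of $\mathcal G$ with at least two elements expands to a model of $\Phi$, using the algebra described at the start and the switch. A member $\mathbf 1_N$ expands by the one-element algebra, because $\rho\subseteq N$ implies $cl(\rho)\subseteq N$.

Conversely, take a finite model of $\Phi$ with $\sigma$-reduct $\mathfrak A$ and algebra $\mathbb B$. Let $N$ be the set of nonempty relations of $\mathfrak A$. The relations in $cl(N)$ are the same in $\mathfrak A$ and $\mathbb B^\sigma$, and the others are empty in $\mathfrak A$. Thus $\mathfrak A\cong\mathbf 1_{cl(N)}\times\mathbb B^\sigma\in\mathcal G$. ∎

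### Step 3: removing equality

An abd cannot force two values to be equal. We therefore treat the relations $Eq_{ij}$ as unknowns, like the $P_\pi$ and the functions. Variables range over $W(I)$ for a populated $I$, and $t\equiv t'$ abbreviates $\bigwedge_i Eq_{ii}(t,t')$.

Let $\Psi$ consist of the following clauses. A conjunction in a conclusion is split into several clauses.

- **(C1)** The clauses of $\Phi$, with $=$ replaced by $\equiv$.
- **(C2)** $Eq_{ii}(x,x)$, $\ Eq_{ij}(x,y)\to Eq_{ji}(y,x)$, and $Eq_{ij}(x,y)\wedge Eq_{jl}(y,z)\to Eq_{il}(x,z)$.
- **(C3)** $\bar x\equiv\bar y\to f(\bar x)\equiv f(\bar y)$ and $\bar x\equiv\bar y\wedge P_\pi(\bar x)\to P_\pi(\bar y)$, for all $f$ and $\pi$.
- **(C4)** $x[i]=y[j]\to Eq_{ij}(x,y)$.
- **(C5)** $\bigwedge_{m=1}^r Eq_{i_mj_m}(x,y_m)\to R(y_1[j_1],\dots,y_r[j_r])$, for each source relation $R$ and all $j_1,\dots,j_r\in[d]$. Here $i_1,\dots,i_r$ are the positions that $R$ occupies in a row.

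**Lemma 3.** *Every good row structure expands to an interpretation that satisfies $\Psi$. Conversely, if an interpretation on $W(I)$ satisfies $\Psi$, there is a collapse $h:I\to I_0$ with $I_0\in K$ such that*

- *$h(w[i])=h(w'[j])$ if and only if $Eq_{ij}(w,w')$ holds, and*
- *$P_\pi(\bar w)$ holds whenever $h(\bar w[\pi])\in q(I_0)$.*

*Proof.* In a row structure $\equiv$ is equality, and (C2)–(C5) hold for any choice of functions. The first claim thus follows from Lemma 2.

For the converse, (C2) says that $Eq$ is an equivalence relation on the pairs $(w,i)$. By (C4), it comes from an equivalence relation on the values $w[i]$. Let $h$ be the quotient map, and let $I_0=h(I)$.

Suppose that $R(h(\bar b))\in I_0$. Then $h(\bar b)=h(\bar a)$ for some $R(\bar a)\in I$. Apply (C5) to a row whose $R$-part is $\bar a$ and to rows that contain the values $b_m$. This gives $R(\bar b)\in I$, so $h$ is a collapse.

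The rows of $I_0$ are the tuples $h(w)$, and $h(w)=h(w')$ exactly when $w\equiv w'$. By (C2) and (C3), all functions and relations pass to the quotient $W(I_0)$. By (C1), the quotient satisfies $\Phi$. Its $\sigma$-reduct is a row structure of $I_0$. It lies in $\mathcal G$ by Lemma 2, and is good by Lemma 1. ∎

### Step 4: tests

An abd cannot derive a target fact from other target facts. It can, however, force a chosen value to occur in the source. We use this to represent truth values.

Represent each function symbol or $\sigma$-symbol $g$ of arity $m$ by a map $\hat g:W(I)^m\to\mathsf{Cons}^d$. A function represents itself. A relation $G$ holds at $\bar w$ exactly when $\hat G(\bar w)$ is a row of $I$. Every relation can be so represented, by using one row for "true" and one non-row for "false".

Introduce *auxiliary predicates* $F_g(\bar x,u)$ for the graph of $\hat g$, and $F_\ast(x)$ for $W(I)$. From now on each argument is a $d$-tuple of ordinary variables. A *test* is an implication from a nonempty conjunction of auxiliary atoms to one source atom over their variables. We also allow the conclusion $\mathrm{Row}(u)$, which stands for one test per source relation.

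For each function symbol $f$, take the test $F_f(\bar x,u)\to\mathrm{Row}(u)$. Then translate each clause of $\Psi$ as follows.

1. Give each subterm $t$ its own tuple of variables $u_t$.
2. Put $F_\ast(u_x)$ into the premise for each variable $x$. Put $F_f(u_{t_1},\dots,u_{t_m},u_t)$ into the premise for each subterm $t=f(t_1,\dots,t_m)$.
3. For each $\sigma$-atom $G(t_1,\dots,t_m)$, put $F_G(u_{t_1},\dots,u_{t_m},u)$ into the premise, with $u$ fresh. Replace the original atom, whether premise or conclusion, by $F_\ast(u)$ or $\mathrm{Row}(u)$ respectively.
4. In (C4), drop the equality and use one variable for both $u_x[i]$ and $u_y[j]$. In (C5), keep the source atom, with $u_{y_m}[j_m]$ in place of $y_m[j_m]$.

The first tests force the maps $\hat f$ to take values in $W(I)$. Item 2 then forces $u_t$ to be the value of $t$, and item 3 evaluates the atoms. Hence a family of maps $\hat g$ passes all tests if and only if it represents an interpretation that satisfies $\Psi$.

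### Step 5: the mapping

All annotations are 1, and we omit them. Introduce a target relation $T_F$ for each auxiliary predicate $F$. Introduce a separate target relation $T_o$ for each occurrence $o$ of an auxiliary atom in a test. The first $d+2$ columns of $T_o$ hold a *tag*, and the remaining columns hold the arguments of the atom.

For each auxiliary predicate $F(\bar x,u)$ with $\bar x=(x_1,\dots,x_m)$, the set $\Sigma$ contains the *supply rule*

$$\mathrm{Row}(x_0)\wedge\bigwedge_{l=1}^m\mathrm{Row}(x_l)\ \leftrightarrow\ T_F(z,\bar x,u)\wedge\bigwedge_{o\text{ an occurrence of }F}T_o(z,\dots,z,\bar x,u).$$

Here $z$ is the first variable of the fresh tuple $x_0$. For $F_\ast$ we have $m=1$, and $u$ is absent.

Consider a test with conclusion $\gamma(\bar v)$, where $\bar v$ lists the at most $d$ distinct variables of $\gamma$. Let $\bar y_o$ be the arguments of the occurrence $o$ in its premise. Then $\Sigma$ contains the *check rule*

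$$\gamma(\bar v)\wedge\mathrm{Row}(x_0)\ \leftrightarrow\ \bigwedge_{o\text{ in the test}}T_o(\bar z,\bar y_o),$$

where $x_0$ and the tag $\bar z$ consist of fresh distinct variables.

Each $T_F$ occurs once in $\Sigma$, and each $T_o$ occurs twice. So the density is at most 2.

For $G\in\sigma$, define the CQ

$$Q_G(\bar x)=\exists z,z',u\ \ T_{F_G}(z,\bar x,u)\wedge T_{F_\ast}(z',u).$$

Let $\Delta$ consist of the aegds $Q_{Eq_{ij}}(x,y)\to x[i]=y[j]$. Let $Q$ be the union, over $\pi\in[d]^k$, of the projections of $Q_{P_\pi}(\bar x)$ to $\bar x[\pi]$. For $k=0$ there is a single disjunct.

### Proof of Proposition 2

*Part 1.* Let $I\in K$. Take its row structure with $P_\pi=\{\bar w:\bar w[\pi]\in q(I)\}$. By Lemma 3 and Step 4, an expansion of it is represented by maps that pass all tests.

We build $M$ from two kinds of facts. First, for each value $c$ that is the first entry of a row, and each tuple $\bar e$ in an auxiliary predicate $F$, include $T_F(c,\bar e)$. Also include $T_o(c,\dots,c,\bar e)$ for all occurrences $o$ of $F$.

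Second, add padding so that each check rule returns its whole source side. Fix two values $a\ne b$. For each test and each $\bar c$ with $I\models\gamma(\bar c)$, form the tag $(a,b,\bar c,a,\dots,a)$. Let $\nu$ send $\bar v$ to $\bar c$ and all other variables to $a$. For every $o$ in the test, include the $T_o$-fact with this tag and the arguments $\nu(\bar y_o)$.

The target side of a supply rule returns every tuple of its source side. It returns nothing else, because $T_F$ has no padding.

In a match of a check rule, all atoms have the same tag. If the tag is $(c,\dots,c)$, the match uses facts of the first kind only. It then matches the premise of a test that holds, so its output satisfies $\gamma$. If the tag is a padding tag for $\bar c$, each $T_o$ of this test has exactly one fact with that tag, and the output is $\bar c$. Every $\bar c$ that satisfies $\gamma$ arises in this way. Thus $M$ is a model of $\Sigma$.

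Since the relations $T_F$ have no padding, $Q_G(M)=G$ for all $G\in\sigma$. Hence $M$ satisfies $\Delta$, and $Q(M)=q(I)$.

If a fact over $dom(I)$ is missing from $I$, then $dom(I)^d$ contains a non-row and $dom(I)$ has at least two elements. So "false", $a$ and $b$ can all be chosen over $dom(I)$.

*Part 2.* Let $M$ be a model of $\Sigma$ for a populated $I$. Fix the first entry $c$ of some row. For each $g$ and each $\bar w\in W(I)^m$, let $\hat g(\bar w)$ be a witness for $u$ in the supply rule at $(c,\bar w)$.

Each auxiliary predicate, tagged with $(c,\dots,c)$, is then contained in $T_o$ for all its occurrences $o$. A match of the premise of a test is therefore a match of the target side of its check rule, and so the conclusion holds in $I$. Thus all tests are passed, and Lemma 3 gives a collapse $h:I\to I_0$ with $I_0\in K$.

The chosen witnesses also lie in the relations $T_F$, so $G\subseteq Q_G(M)$ for all $G\in\sigma$. If $h(\bar a)\in q(I_0)$, write $\bar a=\bar w[\pi]$. Then $P_\pi(\bar w)$ holds by Lemma 3, and hence $\bar a\in Q(M)$.

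If $M$ satisfies $\Delta$, then $Eq_{ij}(w,w')$ implies $w[i]=w'[j]$. So $h$ is injective, and it is an isomorphism.

*Part 3.* Every source side contains $\mathrm{Row}(x_0)$, and is therefore empty when $I$ is not populated. ∎

## B Proofs

We begin with the three lemmas that give the necessary conditions.

**Lemma 4.** *Let $\Sigma$ be a set of abds and aegds. Every model for $I$ contains a justified model of size polynomial in $|I|$. Every fact of a justified model belongs to a match of the target side of some abd.*

*Proof.* In a model, choose one match of $\beta$ for each abd and each tuple of $\alpha(I)$. The union of these matches is again a model, because deleting facts creates no CQ answers and violates no aegd. A minimal model therefore equals such a union, and has polynomial size. It is justified by definition. The last claim follows because each fact of a justified model lies in a minimal model for a subinstance of $I$. ∎

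Consequently, a source has a solution if and only if it has a model. Since UCQs are monotone, their certain answers can be computed over all models.

**Lemma 5.** *The source $\mathbf 1$ has a model. If $M$ and $M'$ are models for $I$ and $I'$, then $M\times M'$ is a model for $I\times I'$.*

*Proof.* For $\mathbf 1$, take all target facts over its one value. For every CQ $\varphi$ and all instances $M,M'$ of its schema,

$$\varphi(M\times M')=\{\langle\bar a,\bar b\rangle:\bar a\in\varphi(M),\ \bar b\in\varphi(M')\}.$$

Apply this to both sides of each abd and to the body of each aegd. ∎

Let $\Sigma^\to$ consist of the tgds $\alpha\to\exists\bar z\,\beta$ and the aegds of $\Sigma$, with the annotated symbols treated as distinct relations.

**Lemma 6.** *Suppose that all aegds of $\Sigma$ are safe. Let $h:I'\to I$ be a collapse, let $M$ be a model for $I$, and let $I'$ have an OWA-solution under $\Sigma^\to$. Then $I'$ has a model that is mapped homomorphically into $M$ by an extension of $h$.*

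*Proof.* After renaming, assume that $dom(M)\setminus dom(I)$ is disjoint from $dom(I')$. Extend $h$ to a map $h^+$ that is the identity on this set. Let $M^+$ consist of all facts that $h^+$ maps into $M$.

CQs have no equality atoms, and every value of $M$ has a preimage. So $\varphi(M^+)=(h^+)^{-1}(\varphi(M))$ for every target CQ $\varphi$. In the same way $\alpha(I')=h^{-1}(\alpha(I))$. Hence $\beta(M^+)=\alpha(I')$ for every abd.

It remains to satisfy the aegds. Chase $I'$ with $\Sigma^\to$. Since an OWA-solution exists, the chase succeeds and yields a finite table $V$ with nulls that satisfies $\Sigma^\to$ [7].

By induction on the chase steps, $h$ extends to a homomorphism $g:V\to M$. At a tgd step, $M$ has witnesses for the image of the trigger. At an egd step, $g$ already identifies the two values, since $M$ satisfies the egd.

Let $v$ fix all constants and send each null $\bot$ to an $h^+$-preimage of $g(\bot)$. Then $M'=v(V)$ is contained in $M^+$ and satisfies the tgds. So $\beta(M')=\alpha(I')$ for every abd.

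Finally, take a match of the body of an aegd in $M'$, and choose a preimage in $V$ for each atom. Repeated variables occur only in unaffected positions, and there $V$ contains only constants. The preimages therefore form a match in $V$. The required equality holds in $V$, and hence in $M'$. ∎

### Proof of Theorems 1 and 3

*Necessity.* Let $K=\mathrm{Solv}(\Sigma)$ and $q(I)=\mathrm{cert}_\Sigma(Q,I)$. Lemma 4 gives (NP) and (coNP), by guessing a small model. Lemma 5 gives (Prod).

For (Proj), let $M$ be a model for $I$ with $\bar a\notin Q(M)$, and let $M'$ be any model for $I'$. The projection $M\times M'\to M$ is a homomorphism, so $\langle\bar a,\bar b\rangle\notin Q(M\times M')$. The other coordinate is symmetric.

Now suppose that the aegds are safe. Let $K_1$ be the class of blow-ups of members of $K$, and let $K_2$ be the class of populated sources with an OWA-solution under $\Sigma^\to$. Clearly $K\subseteq K_1\cap K_2$, and Lemma 6 gives the reverse inclusion. The class $K_1$ is in NP, by guessing the collapse. It satisfies (Prod) and (Blow), because products and compositions of collapses are collapses. If there are no aegds, $K_2$ contains all populated sources, and $K=K_1$.

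Lemma 6 also gives (Coll). A model for $I$ in which $h(\bar a)$ is not an answer yields a model for $I'$ in which $\bar a$ is not an answer.

*Sufficiency.* For Theorem 1, let $q$ be the Boolean query that is always false. In each case below, $\Sigma$, $\Delta$ and $Q$ come from Proposition 2 applied to $K$ and $q$.

With arbitrary aegds, use $\Sigma\cup\Delta$. Parts 1 and 2 of the proposition show that its solvable populated sources are $K$ and that its certain answers are $q$.

With no aegds, use $\Sigma$. Part 1 gives $K\subseteq\mathrm{Solv}(\Sigma)$, and part 2 together with (Blow) gives the reverse inclusion. For $I\in K$ and any model $M$, condition (Coll) and part 2 give

$$q(I)\subseteq h^{-1}(q(I_0))\subseteq Q(M).$$

By part 1, some model has $Q(M)=q(I)$. So the certain answers are $q(I)$.

With safe aegds, we have $K=K_1\cap K_2$. We first define $K_2$ by a mapping $\Gamma$ over new target symbols. Replace each tgd $\alpha(\bar x,\bar y)\to\exists\bar z\,\beta(\bar x,\bar z)$ by

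$$\alpha(\bar x,\bar y)\leftrightarrow H(\bar x,\bar y)\wedge\beta'(\bar x,\bar z).$$

Here $H$ is new, and each atom of $\beta'$ uses its own copy of the original symbol. Replace each egd by all its versions over these copies. They are safe, and $\Gamma$ has density and cardinality at most 1.

Uniting the copies in a model of $\Gamma$ gives an OWA-solution. Conversely, an OWA-solution gives a model, by setting each copy to the whole relation and $H$ to the set of matches of $\alpha$. Hence $K_2=\mathrm{Solv}(\Gamma)$.

By necessity $K_2$ satisfies (NP) and (Prod). So does $K$, and Proposition 2 applies to it. We get $K\subseteq\mathrm{Solv}(\Sigma)\subseteq K_1$, and therefore $\mathrm{Solv}(\Sigma\cup\Gamma)=K$. The certain answers on $K$ are $q$ by the argument of the previous case, since $\Gamma$ shares no target symbol with $\Sigma$ or $Q$. ∎

The arguments for small models, for products and for $M^+$ treat the inclusions $\alpha(I)\subseteq\beta(M)$ and $\beta(M)\subseteq\alpha(I)$ separately. An abd is a pair of such inclusions. This proves the remark on peer data exchange after Theorem 1.

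### Proof of Proposition 1

There are disjoint recursively enumerable sets that no decidable set separates [10]. By recoding, take such sets $X,Y$ among the primes congruent to 1 modulo 4.

Call $n$ *bad* if $n=yt$, where $t\equiv3\pmod 4$ is prime and $y$ is enumerated into $Y$ within $t$ steps. Let $L_0$ be the set of positive integers that have a prime factor congruent to 3 modulo 4 and are not bad. Over unary relations $A,B$, let $K$ consist of the instances of three kinds:

1. $A$ is empty;
2. $B$ is empty and $|A|\in L_0$;
3. both are nonempty, and every prime factor of $|A|$ is enumerated into $X$ within $|B|$ steps.

Cardinalities are given in unary, so $K$ is in P. It contains $\mathbf 1$ and the empty instance.

Products multiply $|A|$ and $|B|$. A product with a factor of kind 1 has kind 1, and two factors of kind 3 give kind 3. Two factors of kind 2 give kind 2, since a bad number has only one prime factor congruent to 3 modulo 4, counted with multiplicity. Kinds 2 and 3 give kind 2, since no prime in $X$ divides a bad number. So $K$ is closed under products.

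Suppose that $K$ is the class of all solvable sources of $\Sigma$. Let $\Sigma_A$ consist of all its aegds and those abds whose source side mentions only $A$. Let $I_n$ be the source with $|A|=n$ and $B=\emptyset$. By Lemma 4, the set

$$Z=\{n: I_n\text{ has a model of }\Sigma_A\}$$

is decidable. The instances of kind 3 show that $X\subseteq Z$. Hence there is some $y\in Y\cap Z$.

Choose a prime $t\equiv3\pmod4$ so large that $yt$ is bad. Let $M$ be a model of $\Sigma_A$ for $I_y$. Since $t\in L_0$, there is a model $M'$ of $\Sigma$ for $I_t$.

By Lemma 5, $M\times M'$ is a model of $\Sigma_A$ for $I_y\times I_t\cong I_{yt}$. Every other abd has an empty source side on $I_t$ and on $I_{yt}$. Its target side is thus empty on $M'$, and so on $M\times M'$. Therefore $I_{yt}$ has a solution, although it is not in $K$. ∎

### Proof of Theorem 2

Minimal models are still justified, so a source is solvable exactly when it has a finite model. This is recursively enumerable. The proof of Lemma 5 covers target abds. Without aegds, the instance $M^+$ from the proof of Lemma 6 is a model for the blow-up. This proves necessity.

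For sufficiency, fix a machine that accepts $K$, and add a unary relation $C$ to the source schema. Call a populated instance $(I,C)$ a *generator* if it is $\mathbf 1$, or if the machine accepts an encoding of $I$ within $|C|$ steps. Let $K^+$ be the closure of the generators under products and, in the case without aegds, under blow-ups. By the closure assumptions, forgetting $C$ maps $K^+$ onto $K$.

We check that $K^+$ is in NP. Each member is a product of generators, or a blow-up of one. Numbers of rows multiply, so only logarithmically many factors have more than one row, and none has more rows than the member. The one-row factors have finitely many isomorphism types. Each is isomorphic to its own square, so none needs to be repeated. We can therefore guess the factors and the collapse, and verify them in polynomial time.

Theorem 1 gives a mapping that defines $K^+$. Replace each of its source symbols $R$, including $C$, by a new target symbol $R'$. Its abds become target abds. For each original source relation add $R(\bar x)\leftrightarrow R'(\bar x)$, and for one of them also add $\exists\bar x\,R(\bar x)\leftrightarrow\exists z\,C'(z)$.

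A populated $I$ now has a model if and only if $(I,C)\in K^+$ for some $C$, that is, if and only if $I\in K$. ∎

### Proof of Theorem 4

Let the source relation be $E$. For $w=w_1\cdots w_m\in\{0,1\}^*$, define a graph $G_w$ as follows. Start with the directed path $v_0\to v_1\to\dots\to v_{m+1}$ and put a loop on each vertex. For $1\le i\le m$ with $w_i=1$, add the edge $v_{i+1}\to v_i$. Finally, add the fewest isolated loops that make the number of edges prime.

By Bertrand's postulate, $G_w$ can be built in polynomial time. The vertex $v_0$ is the only end of the path with no incoming edge from another vertex. So copies of $G_w$ can be recognized and decoded in polynomial time. We use two further facts.

**(F1)** *If $I\times I'\cong G_w$, then one factor is $\mathbf 1$ and the other is $G_w$, up to isomorphism.* Edge counts multiply, so one factor has a single edge. That edge is a loop, because the product has a loop.

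**(F2)** *Every collapse from $G_w$ is injective.* All vertices have loops, so two identified vertices must be joined in both directions. They are then $v_i$ and $v_{i+1}$ with $i\ge1$. But $v_{i-1}$ has an edge to only one of them.

Let $\mathcal B$ be the class of copies of the graphs $G_w$ with $w\notin L$. Its complement is in NP and is equivalent to $L$.

*Part 1.* By (F1) and (F2), the nonempty graphs outside $\mathcal B$ satisfy (NP), (Prod) and (Blow). Let $\Sigma_1$ be the set of abds that Proposition 2 gives for this class. A graph, empty or not, has a solution under $\Sigma_1$ exactly when it is outside $\mathcal B$.

*Part 2.* For a graph $I$, let $U$ be its set of vertices with loops, and let $I^\circ$ be the subgraph induced on $U$. Obtain $\Sigma_2$ from $\Sigma_1$ as follows.

- Add $E(y,y)$ to each source side for each of its variables $y$. The source sides are now evaluated on $I^\circ$.
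- For each target side and each of its variables $z$, add an atom $U_z^1(z)$ with a new symbol $U_z$. Also add the abd $E(x,x)\leftrightarrow U_z^1(x)$.
- For each target symbol $T$, add $\bigwedge_iE(x_i,x_i)\leftrightarrow T^2(\bar x)$.

The density and the cardinality are 2. Let $J_U$ consist of all target facts over $U$. We claim that $J$ is a solution for $I$ if and only if $J=J_U$ and $I^\circ\notin\mathcal B$.

In any model, every match of a target side uses only values from $U$. By Lemma 4, a justified model thus has all its values in $U$. It contains all facts over $U$ with annotation 2, so it erases to $J_U$. Its facts over the annotated symbols of $\Sigma_1$ form a model of $\Sigma_1$ for $I^\circ$. Hence $I^\circ\notin\mathcal B$.

Conversely, let $I^\circ\notin\mathcal B$. Then $\Sigma_1$ has a model for $I^\circ$ with values in $U$. If $I^\circ$ is empty or complete, all facts over $U$ form such a model. Otherwise use part 1 of Proposition 2. Extend this model by setting each $U_z^1$ to $U$ and adding all facts over $U$ with annotation 2. The result is a model of $\Sigma_2$. A minimal submodel is justified and keeps all facts with annotation 2, so it erases to $J_U$.

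This proves the claim. Since $J_U$ has polynomial size and $G_w^\circ=G_w$, Sol-Check$(\Sigma_2)$ is equivalent to $L$.

*Part 3.* Let $K$ be the class of all nonempty graphs, and let $q$ be true exactly on $\mathcal B$ and on $\mathbf 1$. Then $q$ satisfies (coNP). It satisfies (Proj) and (Coll) by (F1) and (F2), and because the only factor or collapse of $\mathbf 1$ is $\mathbf 1$.

Theorem 3 gives $\Sigma_3$ and a Boolean CQ $Q$. The empty graph has the empty solution, on which $Q$ is false. So every graph is solvable, and Eval$(\Sigma_3,Q)$ is membership in $\mathcal B\cup\{\mathbf 1\}$. This is equivalent to the complement of $L$. ∎

### Proof of Corollary 2

The construction of $\Sigma_1$ does not need $L$ to be nontrivial. It is also effective from a polynomially clocked machine for $L$. Indeed, Fagin's translation is effective, and the one-element members of $\mathcal G$ do not depend on $L$, since no graph in $\mathcal B$ has a single edge.

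Given a Turing machine, let $L$ be the set of words $w$ such that the machine does not halt on empty input within $|w|$ steps. Then every source is solvable under $\Sigma_1$ if and only if the machine never halts.

For the second claim, use $L\cup\mathrm{SAT}$ instead. If the machine never halts, every source is solvable. If it halts, $L$ is finite and Sol-Existence$(\Sigma_1)$ is NP-complete. ∎
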